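\documentclass[12pt, reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[L\'evy's modulus of continuity]{L\'evy's modulus of continuity for
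Gaussian processes with equidistributed spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Gaussian processes, exact modulus of continuity, metric entropy,
spectral measure, local times, random Fourier series}
\subjclass[2020]{60G15, 60G17, 60J55, 42A61}

\begin{abstract}
We determine the uniform modulus of continuity, including its constant, for
Gaussian processes with stationary increments whose paths are continuous but
not continuously differentiable, under an equidistribution condition on the
spectrum. The condition holds for every eventually nonincreasing spectral
density, and no regular variation is assumed. The modulus is given by an
explicit variational problem. For fractional Brownian motion it is L\'evy's
classical expression, but at both ends of the Hurst scale other constants
appear. In particular, every continuous centered Gaussian process on $[0,1]$
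with $\E(X_t-X_s)^2\sim(\log\frac1{|t-s|})^{-\beta}$ uniformly, $\beta>1$, has
modulus $c_\beta(\log\frac1h)^{(1-\beta)/2}$, where $c_\beta$ is expressed
through a root of a trinomial. We deduce the exact modulus, at almost every
time, of the continuous local times of symmetric L\'evy processes with a
nondecreasing exponent. An analogous result holds for Fourier series with
random signs and nonincreasing coefficients.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Regularity of curves in a Hilbert space}

A centered Gaussian process $(X_t)$ with a real parameter can be viewed as the
isonormal process on a curve in a Hilbert space. Dudley~\cite{Dud67} initiated
the study of sample paths through the geometry of such index sets.
Dospolova, Germanskov, and Zaporozhets~\cite{DGZ26} recently proved that three
exponents of a compact Gaussian-bounded set determine each other: those of the
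metric entropy, of the Wills functional, and of the modulus of continuity.
They draw attention to the case of curves and test their inequalities on the
Wiener spiral. For a function $\varphi$ on an interval $I$, put
\[
\theta_I(\varphi,h):=\sup\{|\varphi(t)-\varphi(s)|:s,t\in I,\ |t-s|\le h\}.
\]
For Brownian motion $B$, the estimates of \cite{DGZ26} give the right order in
L\'evy's theorem~\cite{Levy54},
\begin{equation}\label{eq:levy}
\theta_{[0,1]}(B,h)\sim\sqrt{2h\log(1/h)}\qquad\text{almost surely as }h\to0.
\end{equation}
They cannot give the constant, because the inequalities of Dudley and Sudakov
each lose a factor.

We ask what replaces \eqref{eq:levy}, constant included, for a general process
with stationary increments. Let $\sigma(h)^2:=\E(X_{t+h}-X_t)^2$. The familiar
answer $\sigma(h)\sqrt{2\log(1/h)}$ is correct for fractional Brownian motion,
where an increment over time $h$ is produced by frequencies near $1/h$. It
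fails for very rough processes, where much higher frequencies contribute. It
can also fail for nearly differentiable processes, where much lower ones do.
The rough end is where the exponents of \cite{DGZ26} take nontrivial values.
We give one formula that covers all these cases.

\subsection{The spectral measure and the function $\Theta$}

Let $X$ be a centered, mean-square continuous Gaussian process on $\R$ with
stationary increments. Its \emph{spectral measure} $F$ on $(0,\infty)$ is
defined by
\[
\sigma(t)^2=at^2+\int|e^{i\lambda t}-1|^2\,F(d\lambda),\qquad a\ge0.
\]
For $0<t\le1/e$ and $\lambda\ge1$, set
\[
F_t(d\lambda):=|e^{i\lambda t}-1|^2F(d\lambda),\qquad
H_t(\lambda):=\log\lambda+\log^+(\lambda t).
\]
The function $H_t$ is an entropy of pairs. Frequencies below $\lambda$
distinguish about $\lambda$ pairs of points at distance of order $t$ when
$\lambda t\le1$. When $\lambda t>1$ the two points move separately, and there
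are about $\lambda^2t$ pairs. Define
\begin{equation}\label{eq:Lambda}
\Lambda(t):=\sup\Bigl\{\int_{[1,\infty)}u\,dF_t:\ u\ge0,\ \
\frac12\int_{[1,\lambda]}u^2\,dF_t\le H_t(\lambda)
\text{ for all }\lambda\ge1\Bigr\},
\end{equation}
and
\[
\Theta(h):=\sup_{0<t\le h}\Lambda(t).
\]

\begin{definition}\label{def:equi}
We call $F$ \emph{equidistributed} if there is $x_0>0$ such that, for every
$\delta>0$ and all sufficiently large $\lambda$,
\[
\Bigl|\int_{[a,b)}e^{i\mu x}F(d\mu)\Bigr|\le\delta F([\lambda/2,2\lambda])
\]
whenever $\lambda\le a\le b\le2\lambda$ and $\lambda^{\delta-1}\le|x|\le x_0$.
\end{definition}

This holds if $F$ has an eventually nonincreasing density, and also if
$F=\sum a_n^2\delta_n$ with $a_n^2$ nonincreasing. Indeed, Abel summation
bounds the integral by $CF([\lambda/2,\lambda])/(\lambda|x|)$ for
$|x|\le1$. The property persists when the density is multiplied by a function
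tending to $1$.

\subsection{Main results}

Throughout, $I$ is a compact interval of positive length.

\begin{theoremA}[Theorem~\ref{thm:main}]
Let $X$ be a centered Gaussian process with stationary increments, continuous
paths, and an equidistributed spectral measure. Then $\Theta$ is finite, and
one of the following holds as $h\to0$.
\begin{enumerate}
\item $\Theta(h)=O(h)$, and the paths are almost surely continuously
differentiable.
\item $\Theta(h)/h\to\infty$, $\E\theta_I(X,h)\sim\Theta(h)$, and
\[
\lim_{h\to0}\frac{\theta_I(X,h)}{\Theta(h)}=1\qquad\text{almost surely}.
\]
\end{enumerate}
\end{theoremA}

The upper bound in (2) holds for every spectral measure for which $\Theta$ is
finite and $\Theta(h)/h\to\infty$. The lower bound does need an assumption,
since it fails for a lacunary spectrum (Example~\ref{ex:lacunary}).

For logarithmic variograms the formula can be evaluated. In this case we can
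also remove both the spectral assumption and the stationarity. For $\beta>1$,
let $x_\beta$ be the unique root in $(1,\infty)$ of
\[
x^{\beta+1}-(\beta+1)x+\frac\beta2=0,
\]
and put
\[
c_\beta:=\sqrt\beta\,x_\beta^{(1-\beta)/2}
\Bigl(\frac{2(\beta+1)}{\beta-1}-\frac1{x_\beta}\Bigr).
\]
For instance, $x_2=2\cos(2\pi/9)$ and $c_2\approx6.11$.

\begin{theoremB}[Theorem~\ref{thm:log}]
Let $\beta>1$, and let $X$ be a continuous centered Gaussian process on $[0,1]$
such that $\E(X_t-X_s)^2\sim(\log\frac1{|t-s|})^{-\beta}$ uniformly as
$|t-s|\to0$. Then, almost surely,
\[
\theta_{[0,1]}(X,h)\sim c_\beta\Bigl(\log\frac1h\Bigr)^{(1-\beta)/2}.
\]
\end{theoremB}

\begin{remark}
Suppose that the curve $t\mapsto X_t\in L^2$ in Theorem~B is injective. Its
entropy at Hilbert scale $\delta$ is asymptotic to $\delta^{-2/\beta}$. By
\cite[Theorem~A]{DGZ26}, its Wills exponent is $2/(\beta+1)$ and its critical
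H\"older exponent is $1-1/\beta$. Theorem~B says that the modulus of
continuity in the Hilbert metric is asymptotic to $c_\beta\delta^{1-1/\beta}$.
\end{remark}

At the smooth end the constant has a phase transition.

\begin{corollary}\label{cor:smooth}
Let $X$ be a continuous centered Gaussian process with stationary increments
and spectral density $f(\lambda)\sim\lambda^{-3}(\log\lambda)^{\gamma-1}$,
where $\gamma>-1$. Then, almost surely,
\[
\theta_I(X,h)\sim k_\gamma\,h\Bigl(\log\frac1h\Bigr)^{(1+\gamma)/2},\qquad
k_\gamma=\begin{cases}2\sqrt2/(1+\gamma),&\gamma\le1,\\[2pt]
\sqrt{2/\gamma},&\gamma\ge1.\end{cases}
\]
\end{corollary}

For $\gamma>0$ we have $\sigma(h)^2\sim h^2(\log\frac1h)^\gamma/\gamma$. In
this family, therefore, the expression $\sigma(h)\sqrt{2\log(1/h)}$ is correct
precisely when $\gamma\ge1$.

Theorem~A has two consequences for non-Gaussian processes. The first applies,
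in particular, to every subordinate Brownian motion with jointly continuous
local times.

\begin{corollary}\label{cor:local}
Let $Y$ be a real symmetric L\'evy process with
$\E e^{i\lambda Y_t}=e^{-t\psi(\lambda)}$, where $\psi$ is asymptotic at
$+\infty$ to a nondecreasing function. Suppose that $Y$ has jointly continuous
occupation densities $\ell_t(x)$. Let $\Theta$ correspond to
$F(d\lambda)=d\lambda/(\pi(1+\psi(\lambda)))$. Then, for almost every $t>0$,
almost surely
\[
\lim_{h\to0}\frac{\theta_\R(\ell_t,h)}{\Theta(h)}
=\Bigl(2\max_x\ell_t(x)\Bigr)^{1/2}.
\]
\end{corollary}

\begin{corollary}\label{cor:signs}
Let $a_1\ge a_2\ge\dots\ge0$. Suppose that the function $\Theta$ of
$F=\sum a_n^2\delta_n$ is finite and that $\Theta(h)/h\to\infty$. If
$\epsilon_n,\epsilon_n'$ are independent symmetric signs and
$R(t)=\sum a_n(\epsilon_n\cos nt+\epsilon_n'\sin nt)$, then
$\theta_I(R,h)\sim\Theta(h)$ almost surely.
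\end{corollary}

\subsection{Relation to earlier work and organization of the paper}

L\'evy's formula was extended to wide classes of Gaussian processes, under
concavity or regular variation assumptions, by Marcus~\cite{Mar68},
K\^ono~\cite{Kon70}, and Sirao and Watanabe~\cite{SW70}. See
\cite[Chapter~7]{MR06} for an account and \cite{LZ26} for recent work based on
correlation bounds. For logarithmic variograms the order of the modulus is
classical. We have not found the constant $c_\beta$, or a formula such as
\eqref{eq:Lambda} for the modulus, in the literature. Moduli of L\'evy local
times were studied by Barlow~\cite{Bar88} and by Marcus and
Rosen~\cite{MR92,MR06}. The transfer argument in Corollary~\ref{cor:local} is
due to Marcus and Rosen, and our contribution there is the Gaussian input.
Corollary~\ref{cor:signs} belongs to the line of work started by Salem and
Zygmund~\cite{SZ54}; see also \cite{Hal73,Kah85}.

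Several ingredients are borrowed. Doubly exponential frequency blocks appear in
Nisio's continuity criterion~\cite{Nis69}. A problem of the form
\eqref{eq:Lambda} describes the ground state of Derrida's generalized random
energy model \cite{Der85,CCP87,BK04}, and we use the first and second moment
arguments of that theory. See \cite{AO16} for their use on a Euclidean field,
and \cite{CR26} for a link between entropy integrals and the Parisi functional.
What we add is a reduction of the modulus of continuity to a hierarchical
model in which one line of descent splits in two at frequency $1/t$. The
reduction is uniform enough to need no regular variation.

Section~\ref{sec:prelim} introduces the frequency blocks.
Section~\ref{sec:main} contains the proofs of Theorems~A and~B. The corollaries
are proved in Appendix~\ref{app:cor}, the variational problem is evaluated in
Appendix~\ref{app:eval}, and Appendix~\ref{app:ex} gives examples.

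\section{Preliminaries}\label{sec:prelim}

We fix a small $\eps\in(0,1/100)$. The letters $c,C$ denote positive absolute
constants. The symbols $O(\cdot)$, $o(\cdot)$ and the word ``large'' may depend
on $\eps$, on $I$, and on the process, and in pathwise statements also on the
path.

\subsection{Frequency blocks}

For $j\ge0$ put
\[
\tau_j:=(1+\eps)^j,\qquad\lambda_j:=e^{\tau_j},\qquad
B_j:=[\lambda_j,\lambda_{j+1}).
\]
Note that $j=O(\log\tau_j)$ and $\lambda_j/\lambda_{j+1}=e^{-\eps\tau_j}$. Set
\[
v_j:=F(B_j),\qquad w_j:=\int_{B_j}\lambda^2\,dF,\qquad V_j(t):=F_t(B_j),
\]
\[
s_j(t)^2:=\int_{B_j}\min(1,\lambda t)^2\,dF,\qquad
S_j^2:=s_{j-1}^2+s_j^2+s_{j+1}^2\quad(j\ge1).
\]
When $t$ is fixed, we omit it and write $L:=\log(1/t)$ and
$H_j:=H_t(\lambda_j)$. The index $J$ is defined by $\tau_J\le L<\tau_{J+1}$.
Directly from the definitions,
\begin{equation}\label{eq:elementary}
\begin{gathered}
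V_j\le4s_j^2,\qquad\sqrt{w_j}\le\max(1/t,\lambda_{j+1})\,s_j,\\
\tau_j\le H_j\le2\tau_j,\qquad H_{j+1}\le(1+2\eps)H_j.
\end{gathered}
\end{equation}

Call a nonnegative sequence $(c_j)$ \emph{admissible} if
$\sum_{i\le j}c_i\le H_j$ for all $j$. Put
\[
\Lambda_\eps(t):=\sup_{(c_j)\text{ admissible}}\sum_j\sqrt{2c_jV_j(t)},\qquad
\D(t):=\sum_j\sqrt{\tau_j}\,s_j(t).
\]
The sum $\D$ plays the role of Dudley's integral. It is finite if and only if
$\sum\sqrt{\tau_jv_j}<\infty$. Moreover, $\D(t)$ is nondecreasing and $\D(t)/t$
is nonincreasing.

\begin{lemma}\label{lem:blocks}
For every spectral measure,
\begin{gather}
\Lambda_\eps(t)\le\Lambda(t)\le(1+\eps)\Lambda_\eps(t)+O(t),\label{eq:discrete}\\
c\sqrt\eps\,\D(h)\le\Theta(h)\le C\D(h)+O(h).\label{eq:ThetaD}
\end{gather}
If $\Theta$ is finite and $\Theta(h)/h$ is unbounded, then
$\Theta(h)/h\to\infty$ and
\begin{equation}\label{eq:negligible}
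h+\sum_js_j(h)=o(\Theta(h)).
\end{equation}
\end{lemma}

\begin{proof}
Given an admissible sequence, take $u=\sqrt{2c_j/V_j}$ on each block with
$V_j>0$, and $u=0$ elsewhere. This function satisfies the constraints in
\eqref{eq:Lambda}, which proves the first inequality. Conversely, given $u$,
the numbers $\frac12\int_{B_j}u^2dF_t$ become admissible after division by
$1+2\eps$. Apply the Cauchy--Schwarz inequality on each block and on $[1,e)$ to
finish the proof of \eqref{eq:discrete}.

Since $c_j\le2\tau_j$, we have $\Lambda_\eps\le4\D$. The sequence
$c_j=\eps\tau_j/2$ is admissible. Hence, for $t\le h$,
\[
\Theta(h)\ge\sum_j\sqrt{\eps\tau_jV_j(t)}
\ge\sum_{j:\,s_j(h)>0}\sqrt{\eps\tau_j}\,\frac{V_j(t)}{2s_j(h)}.
\]
The mean of $|e^{i\lambda t}-1|^2$ over $t\in(0,h]$ is at least
$c\min(1,\lambda h)^2$. Averaging in $t$ gives \eqref{eq:ThetaD}.

If $\Theta(h)/h$ is unbounded, then it tends to infinity, because $\D(h)/h$ is
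monotone. Finally, $\sum_js_j(h)\le O(h)+\D(h)/\sqrt{\tau_k}$ for each fixed
$k$. This gives \eqref{eq:negligible}.
\end{proof}

\subsection{The block processes}

By the spectral representation, $X$ is, up to an additive random constant, the
sum of a smooth process and of smooth stationary processes $X^j$, $j\ge0$. All
these processes are independent, and $X^j$ has covariance
\[
\rho_j(x):=\int_{B_j}\cos(\lambda x)\,F(d\lambda).
\]
Consider a stationary Gaussian process with variance $v$ and spectrum in
$[0,\lambda_{j+1}]$. Its canonical distance is at most
$\sqrt v\min(2,\lambda_{j+1}|t-s|)$. By Dudley's bound and Gaussian
concentration, its supremum norm on $I$ has mean $O(\sqrt{\tau_jv})$ and is
$O(\sqrt{\tau_jv})$ outside an event of probability $e^{-\tau_j}$. By the
Borel--Cantelli lemma, almost surely, uniformly in $j$,
\begin{equation}\label{eq:norms}
\begin{gathered}
\|X^j\|_I=O(\sqrt{\tau_jv_j}),\qquad\|(X^j)'\|_I=O(\sqrt{\tau_jw_j}),\\
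\|(X^j)''\|_I=O(\lambda_{j+1}\sqrt{\tau_jw_j}).
\end{gathered}
\end{equation}
In particular, the series $\sum X^j$ converges uniformly when $\D$ is finite.

\begin{lemma}\label{lem:decor}
Let $F$ be equidistributed, and let $\delta>0$. For all large $j$ and all
$t\le1/e$:
\begin{enumerate}
\item $|\rho_j(x)|\le\delta(v_{j-1}+v_j+v_{j+1})$ if
$\frac1{2\lambda_{j-1}}\le|x|\le x_0$;
\item $\bigl|\int_{B_j}\cos(\lambda x)\,F_t(d\lambda)\bigr|\le\delta S_j(t)^2$ if
$\max\bigl(\frac1{\lambda_{j-1}},2t\bigr)\le|x|\le\frac{x_0}2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use Definition~\ref{def:equi} with a small $\delta'\le\eps/4$. For large $j$
and $\lambda\ge\lambda_j$ we have $\lambda^{\delta'-1}\le1/(2\lambda_{j-1})$.
Split $B_j$ into its intersections with the intervals $[\lambda,2\lambda)$,
$\lambda=2^k\lambda_j$. The corresponding intervals $[\lambda/2,2\lambda]$ have
bounded overlap and lie in $B_{j-1}\cup B_j\cup B_{j+1}$. Summation proves (1).

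For (2), consider one piece. If $2\lambda t\le\pi$, the weight
$|e^{i\mu t}-1|^2$ increases on it, and we integrate by parts. Otherwise we
write the weight as $2-e^{i\mu t}-e^{-i\mu t}$ and apply the definition at $x$
and $x\pm t$. In both cases the piece contributes at most
$C\delta'\min(1,\lambda t)^2F([\lambda/2,2\lambda])$. These bounds add up to at
most $C\delta'S_j^2$.
\end{proof}

\begin{lemma}\label{lem:finite}
If $F$ is equidistributed and $X$ has continuous paths, then $\D$ is finite.
\end{lemma}

\begin{proof}
The stationary process $\sum_jX^j$ is continuous. Let $N(r)$ be the covering
number of $[0,x_0]$ in its canonical distance. By Fernique's
theorem~\cite{Fer75}, $\int_0^\infty\sqrt{\log N(r)}\,dr<\infty$.

Put $\bar v_j:=\sum_{i\ge j}v_i$, and call a large $j$ good if
$\bar v_j\ge\bar v_{j-1}/10$. Apply Lemma~\ref{lem:decor}(1) with
$\delta=10^{-3}$. For good $j$, the squared canonical distance at any lag in
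$[1/\lambda_{j-1},x_0]$ is at least
$2\bar v_j-6\delta\bar v_{j-1}\ge\bar v_j$. Thus $\log N(r)\ge\tau_j/2$ for
$r<\sqrt{\bar v_j}/2$. Since $\tau_j$ grows geometrically,
\[
\sum_{j\text{ good}}\sqrt{\tau_j}\,\mathbf 1\{r<\sqrt{\bar v_j}/2\}
=O\bigl(\sqrt{\log N(r)}\bigr).
\]
Integration shows that $\sum_{j\text{ good}}\sqrt{\tau_j\bar v_j}<\infty$. For
any other large $j$, the term $\sqrt{\tau_j\bar v_j}$ is at most half of the
preceding term. Hence the whole series converges.
\end{proof}

\subsection{Gaussian comparison}

Let $\xi,\xi'$ be centered Gaussian vectors indexed by a finite set $P$, and put
\[
\Delta(p,p'):=\E(\xi_p-\xi_{p'})^2-\E(\xi'_p-\xi'_{p'})^2.
\]
The Sudakov--Fernique inequality states that $\E\max\xi\ge\E\max\xi'$ if
$\Delta\ge0$. Its quantitative form \cite{Cha05a} is
\begin{equation}\label{eq:SF}
|\E\max\xi-\E\max\xi'|\le\sqrt{\max|\Delta|\cdot\log|P|}.
\end{equation}

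\section{Main results}\label{sec:main}

\subsection{From the entropy of pairs to the upper bound}

\begin{proposition}\label{prop:upper}
If $\D$ is finite, then almost surely, as $h\to0$,
\[
\theta_I(X,h)\le(1+C\eps)\Theta(h)+\sum_js_j(h)+O(h).
\]
\end{proposition}

\begin{proof}
For each $n$ we introduce $n+3$ finite families of random vectors
$\zeta=(\zeta_0,\dots,\zeta_n)$, with the convention $0/0=0$.
\begin{itemize}
\item The family $\mathcal N_n$ consists of the vectors with
$\zeta_j=(X^j)'(s)/\sqrt{w_j}$, where $s$ runs over a grid of mesh
$1/\lambda_{n+2}$ in $I$.
\item For $0\le k\le n+1$, the family $\mathcal N_{n,k}$ consists of the vectors
with $\zeta_j=(X^j_{s'}-X^j_s)/\|X^j_{s'}-X^j_s\|_{L^2}$. Here $s,s'$ run over a
grid of mesh $1/\lambda_{n+3}$ in $I$, subject to $|s'-s|\le2/\lambda_k$.
\end{itemize}
The coordinates of each vector are independent, and
$\E e^{x\zeta_j}\le e^{x^2/2}$. Hence
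$\E\exp((1-\eps)|\zeta|^2/2)\le\eps^{-(n+1)/2}$. By Markov's inequality and the
Borel--Cantelli lemma, almost surely, for all large $n$, each of these families
$\mathcal N$ satisfies
\begin{equation}\label{eq:chi}
\max_{\zeta\in\mathcal N}\frac{|\zeta|^2}2\le
\frac{\log|\mathcal N|+\eps\tau_n}{1-\eps}.
\end{equation}

Fix a path for which \eqref{eq:norms} and \eqref{eq:chi} hold. Let $s,s+t\in I$
with $0<t\le h$, and put $\xi_j:=X^j_{s+t}-X^j_s$. We claim that for every
$n\ge n_0$, where $n_0$ does not depend on $s$ and $t$, there is a vector
$\zeta$ such that
\begin{equation}\label{eq:claim}
\tfrac12|\zeta|^2\le(1+C\eps)H_n,\qquad
|\xi_j-\sqrt{V_j}\,\zeta_j|\le s_j\quad(0\le j\le n).
\end{equation}

Suppose first that $J\ge n+2$. Then $t\le1/\lambda_{n+2}$ and $s_j=t\sqrt{w_j}$
for $j\le n$. Take $\zeta\in\mathcal N_n$ at a grid point next to $s$. The first
part of \eqref{eq:claim} holds because $\log|\mathcal N_n|\le\tau_{n+2}+O(1)$.
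Also,
\[
|\xi_j-t\sqrt{w_j}\,\zeta_j|\le\frac{2t}{\lambda_{n+2}}\|(X^j)''\|_I,\qquad
|\sqrt{V_j}-t\sqrt{w_j}|\le t^2\lambda_{j+1}\sqrt{w_j}.
\]

Suppose now that $J\le n+1$. Round both points to the grid of mesh
$\eta:=1/\lambda_{n+3}$, and take the corresponding $\zeta\in\mathcal N_{n,J}$.
The first part of \eqref{eq:claim} holds because
\[
\log|\mathcal N_{n,J}|\le2\tau_{n+3}-\tau_J+O(1)
\le2\tau_n-L+C\eps\tau_n\le(1+C\eps)H_n.
\]
Rounding changes the increment by at most $2\eta\|(X^j)'\|_I$ and its standard
deviation by at most $2\eta\sqrt{w_j}$. By \eqref{eq:elementary} and
$1/t<\lambda_{n+2}$, we have $\eta\sqrt{w_j}\le e^{-\eps\tau_n}s_j$.

In both cases \eqref{eq:norms} and the bound $|\zeta_j|\le C\sqrt{\tau_n}$ give
\[
|\xi_j-\sqrt{V_j}\,\zeta_j|=O(\sqrt{\tau_n}\,e^{-\eps\tau_n})\,s_j.
\]
This proves the claim.

Put $c_j:=(|\xi_j|-s_j)_+^2/(2V_j)$ for $j\ge n_0$, and $c_j:=0$ for $j<n_0$. By
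\eqref{eq:claim}, $\sum_{j\le n}c_j\le(1+C\eps)H_n$ for every $n$. Therefore
\[
\sum_{j\ge n_0}|\xi_j|\le\sum_js_j+\sum_j\sqrt{2c_jV_j}
\le\sum_js_j(h)+(1+C\eps)\Lambda_\eps(t).
\]
The remaining part of $X$ is smooth and contributes $O(h)$.
\end{proof}

\subsection{From a tree of pairs to the lower bound}

We now select pairs of points whose increments dominate a hierarchical Gaussian
family. At low frequencies a pair moves as a whole, while at high frequencies
its two points are chosen separately.

\begin{proposition}\label{prop:lower}
Let $F$ be equidistributed and $\D$ finite. If $\delta>0$ is sufficiently small
in terms of $\eps$, then, as $t\to0$,
\[
\E\theta_I(X,t)\ge(1-C\eps)\Lambda_\eps(t)-C\delta^{1/4}\D(t)
-2\sum_js_j(t)-O(t),
\]
where the last term may also depend on $\delta$.
\end{proposition}

\begin{proof}
We may assume that $I\supset[0,b]$, where $0<b\le x_0/2$. Choose $j_0$ large in
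terms of $\eps,\delta,b,F$. Let $t$ be so small that $J>j_0$, and fix
$n\ge J+5$. The levels $j_0\le j\le J+1$ are called \emph{slow}, and the levels
$J+2\le j\le n$ are called \emph{fast}.

\emph{Step 1: the pairs.} Put $r_j:=1/\lambda_{j-2}$. To refine an interval to
level $j$ means to place in it the largest possible number $N_j$ of intervals
of length $r_j$ at mutual distances at least $r_j$. These intervals are the
\emph{cells} of level $j$. Starting from $[0,b]$, refine successively to all
slow levels.

Let $r:=r_{J+5}=1/\lambda_{J+3}$, and note that $4r\le t\le r_{J+1}/2$. In each
cell of level $J+1$, with left endpoint $a$, take a left \emph{leg} $[a,a+r]$
and a right leg $[a+t-r,a+t]$. At the levels $J+2,\dots,J+5$ a leg is its own
single cell, so that $N_j=1$. Then refine each leg to the levels $J+6,\dots,n$.
Each refinement gives at least a third of the ratio of the lengths. Hence
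\begin{equation}\label{eq:count}
\begin{aligned}
\sum_{i=j_0}^j\log N_i&\ge\tau_{j-2}-\eps\tau_j&&(j\text{ slow}),\\
\sum_{i=J+2}^j\log N_i&\ge\tau_{j-2}-\tau_{J+3}-\eps\tau_j&&(j\text{ fast}).
\end{aligned}
\end{equation}
Let $P$ be the set of pairs $p=(p_1,p_2)$, where $p_1$ and $p_2$ are left
endpoints of cells of level $n$ in the left and the right leg of the same slow
cell of level $J+1$. Then $0<p_2-p_1\le t$. Write
$\xi_j(p):=X^j_{p_2}-X^j_{p_1}$.

\emph{Step 2: comparison.} Call a level $j$ \emph{active} if
$V_j\ge\sqrt\delta\,S_j^2$. Attach independent standard Gaussian variables to
all cells of all levels. For slow $j$, let $g_j(p)$ be the variable of the cell
containing $p$. For fast $j$, let $g_j(p_1)$ and $g_j(p_2)$ be the variables of
the cells containing $p_1$ and $p_2$. Define
\[
U(p):=\sum_{j\text{ slow, active}}\sqrt{V_j}\,g_j(p)
+\sum_{j\text{ fast, active}}\sqrt{V_j/2}\,\bigl(g_j(p_1)+g_j(p_2)\bigr).
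\]
We check, for each active level, that $\E(\xi_j(p)-\xi_j(p'))^2$ is at least
$1-\eps$ times the corresponding quantity for the $j$th term of $U$.

Let $j$ be slow. Only pairs $p,p'$ in different cells of level $j$ need to be
considered. Let $a,a'$ be the left endpoints of their cells of level $J+1$. By
\eqref{eq:elementary}, $\xi_j(p)$ is within $2r\sqrt{w_j}\le\delta s_j$ of
$X^j_{a+t}-X^j_a$ in $L^2$, and similarly for $p'$. Since $|a-a'|\ge r_j$,
Lemma~\ref{lem:decor}(2) gives
\[
\|\xi_j(p)-\xi_j(p')\|_{L^2}\ge\sqrt{2V_j-2\delta S_j^2}-2\delta s_j
\ge\sqrt{2(1-\eps)V_j}.
\]

Let $j$ be fast. Then $S_j^2=v_{j-1}+v_j+v_{j+1}$. Any two distinct cells of
level $j$ are at distance at least $1/(2\lambda_{j-1})$, and so is $t$ from
zero. By Lemma~\ref{lem:decor}(1), $\rho_j$ is at most $\delta S_j^2$ in
absolute value at all these lags. In particular,
$2v_j\ge V_j-2\delta S_j^2$. Let $k\in\{0,1,2\}$ be the number of indices $i$
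for which $p_i$ and $p_i'$ lie in different cells of level $j$. For $k=0$ there
is nothing to prove. For $k\ge1$, expanding the variance of
$(X^j_{p_2}-X^j_{p_2'})-(X^j_{p_1}-X^j_{p_1'})$ gives
\[
\E(\xi_j(p)-\xi_j(p'))^2\ge k(2v_j-2\delta S_j^2)-8\delta S_j^2
\ge(1-\eps)kV_j.
\]

The blocks are independent, so the Sudakov--Fernique inequality yields
\begin{equation}\label{eq:compare}
\E\theta_I(X,t)\ge\sqrt{1-\eps}\,\E\max_{p\in P}U(p).
\end{equation}

\emph{Step 3: the second moment.} Let $(c_j)$ be admissible, and put
$q:=1-C_1\eps$ with a large absolute constant $C_1$. Call a cell of level $j$
\emph{open} if its variable is at least $\sqrt{2qc_j}$ when $j$ is slow, and at
least $\sqrt{qc_j}$ when $j$ is fast. Let $\pi_j$ be the probability of this
event. Since $c_j\le2\tau_j$,
\[
-\log\pi_j\le\begin{cases}qc_j+C\log\tau_j,&j\text{ slow},\\
qc_j/2+C\log\tau_j,&j\text{ fast}.\end{cases}
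\]
Let $Z$ be the number of pairs in $P$ all of whose cells are open. If $Z>0$,
then
\[
\max_PU\ge M:=\sqrt q\sum_{j\text{ active}}\sqrt{2c_jV_j}.
\]

Put $A_j:=\prod_{i=j_0}^jN_i\pi_i$ for slow $j$. Put
$G_j:=\prod_{i=J+2}^jN_i\pi_i$ for $J+1\le j\le n$, so that $G_{J+1}=1$.
Classify couples $(p,p')$ by their last common slow cell. If they share the
cell of level $J+1$, classify them further by their last common cells in the
two legs. This gives
\begin{equation}\label{eq:second}
\frac{\E Z^2}{(\E Z)^2}\le1+\sum_{j=j_0}^J\frac1{A_j}
+\sum_{j,j'=J+1}^n\frac1{A_{J+1}G_jG_{j'}}.
\end{equation}

We have $\sum_{i=j_0}^j\log\tau_i=o(\tau_j)$. For slow $j$ we also have
$H_j\le(1+\eps)\tau_j$. Thus \eqref{eq:count} and admissibility give
\[
\log A_j\ge\tau_{j-2}-C\eps\tau_j-qH_j\ge\eps\tau_j.
\]
For $j\ge J+1$ we have $H_j=2\tau_j-L$, and in the same way
\begin{align*}
\log(A_{J+1}G_j^2)&\ge\tau_{J-1}+2(\tau_{j-2}-\tau_{J+3})-C\eps\tau_j-qH_j\\
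&\ge(1-q)H_j-C\eps\tau_j\ge\eps\tau_j.
\end{align*}
Taking the geometric mean of this bound for $j$ and $j'$, we obtain from
\eqref{eq:second}
\[
\Prob(Z=0)\le\frac{\Var Z}{(\E Z)^2}\le\sum_{j\ge j_0}e^{-\eps\tau_j}
+\Bigl(\sum_{j\ge j_0}e^{-\eps\tau_j/2}\Bigr)^2\le\eps.
\]
The negative part of $\max U$ has mean at most
$\|U(p)\|_{L^2}\le2\sum s_j$. Therefore
\[
\E\max_PU\ge(1-\eps)M-2\sum_js_j.
\]

In the full sum $\sum_j\sqrt{2c_jV_j}$, the levels $j<j_0$ contribute $O(t)$.
The inactive levels contribute at most
$2\delta^{1/4}\sum\sqrt{\tau_j}S_j\le C\delta^{1/4}\D(t)$. Insert these bounds
in \eqref{eq:compare}, let $n\to\infty$, and take the supremum over $(c_j)$.
\end{proof}

\subsection{From expectations to sample paths}

For nearly differentiable processes, concentration may be too weak for a union
bound over all dyadic values of $h$. Subadditivity lets us use fewer values.

\begin{lemma}\label{lem:as}
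Suppose that $\Theta$ is finite, $\Theta(h)/h\to\infty$, and
$\E\theta_I(X,h)\ge\Theta(h)/2$ for small $h$. Then almost surely
\[
\liminf_{h\to0}\frac{\theta_I(X,h)}{\E\theta_I(X,h)}\ge1,
\]
and this ratio tends to $1$ in probability.
\end{lemma}

\begin{proof}
Write $\theta(h):=\theta_I(X,h)$ and $g(h):=\E\theta(h)/h$. The function $g$ is
continuous and tends to infinity as $h\to0$. Let $k$ be the largest index with
$\lambda_k\le\sqrt{g(h)}$. By \eqref{eq:ThetaD},
\[
\sup_{t\le h}\sigma(t)\le O(h)+2\sum_js_j(h)
\le O(h\lambda_k)+\frac{2\D(h)}{\sqrt{\tau_k}}
=O\Bigl(\frac{\E\theta(h)}{\sqrt{\log g(h)}}\Bigr).
\]
Fix $\kappa\in(0,1)$. By Gaussian concentration there is $\nu>0$ such that, for
small $h$,
\begin{equation}\label{eq:conc}
\Prob\bigl(|\theta(h)-\E\theta(h)|>\kappa\,\E\theta(h)\bigr)\le Cg(h)^{-\nu}.
\end{equation}
This gives the convergence in probability.

Let $E_n$ be the set of those small $h$ for which
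$(1+\kappa)^n\le g(h)<(1+\kappa)^{n+1}$. If $E_n$ is nonempty, put
$b_n:=\sup E_n$. Cover $[\kappa b_n,b_n]$ by a number of intervals depending
only on $\kappa$, each with ratio of endpoints $1+\kappa$. As test points take
$b_n$ and the infimum of $E_n$ in each of these intervals that meets $E_n$. At
every test point $h'$ we have $g(h')\ge(1+\kappa)^n$. By \eqref{eq:conc} and the
Borel--Cantelli lemma, almost surely
$\theta(h')/h'\ge(1-\kappa)(1+\kappa)^n$ at all test points, for all large $n$.

Let $h\in E_n$. If $h\le\kappa b_n$, use
$\theta(b_n)\le\lceil b_n/h\rceil\theta(h)$. Otherwise use
$\theta(h)\ge\theta(h')$ for a test point $h'\le h\le(1+\kappa)h'$. In both
cases
\[
\theta(h)/h\ge(1-\kappa)(1+\kappa)^{n-1}\ge(1-\kappa)(1+\kappa)^{-2}g(h).
\]
It remains to let $\kappa\to0$.
\end{proof}

\begin{theorem}[Theorem~A]\label{thm:main}
Let $X$ be a centered Gaussian process with stationary increments, continuous
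paths, and an equidistributed spectral measure. Then $\Theta$ is finite. If
$\Theta(h)=O(h)$, the paths are almost surely continuously differentiable.
Otherwise $\Theta(h)/h\to\infty$, $\E\theta_I(X,h)\sim\Theta(h)$, and
$\theta_I(X,h)\sim\Theta(h)$ almost surely.
\end{theorem}

\begin{proof}
Finiteness follows from Lemma~\ref{lem:finite} and \eqref{eq:ThetaD}. Suppose
that $\Theta(h)=O(h)$. Then monotone convergence gives
$\sum\sqrt{\tau_jw_j}=\lim\D(h)/h<\infty$. By \eqref{eq:norms}, the series of
derivatives converges uniformly on compact intervals.

In the other case, \eqref{eq:negligible} holds. Proposition~\ref{prop:upper},
with $\eps\to0$ along a sequence, gives $\limsup\theta_I(X,h)/\Theta(h)\le1$
almost surely. Next take the supremum over $t\le h$ in
Proposition~\ref{prop:lower}. By Lemma~\ref{lem:blocks},
\[
\liminf_{h\to0}\frac{\E\theta_I(X,h)}{\Theta(h)}
\ge1-C\eps-\frac{C\delta^{1/4}}{\sqrt\eps}.
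\]
Let $\delta\to0$ and then $\eps\to0$. Lemma~\ref{lem:as} now gives the almost
sure lower bound. Its second assertion then gives
$\E\theta_I(X,h)\sim\Theta(h)$.
\end{proof}

\subsection{Logarithmic variograms}

\begin{theorem}[Theorem~B]\label{thm:log}
Let $\beta>1$, and let $X$ be a continuous centered Gaussian process on $[0,1]$
with $\E(X_t-X_s)^2\sim(\log\frac1{|t-s|})^{-\beta}$ uniformly as $|t-s|\to0$.
Then $\theta_{[0,1]}(X,h)\sim c_\beta(\log\frac1h)^{(1-\beta)/2}$ almost surely.
\end{theorem}

\begin{proof}
Write $L=\log(1/h)$. Let $X^\circ$ be the stationary process with spectral
density $\frac\beta2\lambda^{-1}(\log\lambda)^{-1-\beta}$ on $[e,\infty)$. It
satisfies the same variogram assumption as $X$. By Theorem~\ref{thm:main} and
Lemma~\ref{lem:eval}(1),
\[
\E\theta_{[0,1]}(X^\circ,h)\sim c_\beta L^{(1-\beta)/2}.
\]
For both processes, Dudley's theorem~\cite{Dud73} bounds the expected modulus
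by $O(L^{(1-\beta)/2})$.

Fix a small $\delta>0$ and a large $K$. Cover $[0,1]$ by $O(h^{-\delta})$
intervals $I'$ of length $h^\delta$, so that every pair of points at distance
at most $h$ lies in one of them. For either process, Gaussian concentration
gives
\[
0\le\E\theta_{[0,1]}(h)-\max_{I'}\E\theta_{I'}(h)
\le C\sqrt\delta\,L^{(1-\beta)/2}.
\]
Restricting the pairs in $I'$ to a grid of mesh $h^K$ changes
$\E\theta_{I'}(h)$ by at most
$2\E\theta_{[0,1]}(2h^K)=O((KL)^{(1-\beta)/2})$, with a constant independent of
$K$.

The squared $L^2$ distance between two increments inside $I'$ is a signed sum
of six values of the variogram, at lags at most $h^\delta$. For $X$ and
$X^\circ$ these values differ by $o((\delta L)^{-\beta})$, uniformly. There are
$O(h^{-2K})$ ordered grid pairs. By \eqref{eq:SF}, the two expected maxima over
these pairs differ by $o(L^{(1-\beta)/2})$. Let $h\to0$, and then $\delta\to0$
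and $K\to\infty$. We obtain
$\E\theta_{[0,1]}(X,h)\sim c_\beta L^{(1-\beta)/2}$.

By concentration, the probability of a fixed relative deviation from the mean
decays exponentially in $L$. The Borel--Cantelli lemma along $h=e^{-n}$ and
monotonicity in $h$ complete the proof.
\end{proof}

\appendix

\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
The density is asymptotic to a decreasing function, so the spectrum is
equidistributed. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:eval}(2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
We follow the method of Marcus and Rosen. Let $Y$ start at $0$, let $\mathbf e$
be an independent exponential time of mean $1$, and put $\ell:=\ell_{\mathbf e}$.
Let $G$ be an independent stationary Gaussian process with spectral measure
$F$. Its covariance is the $1$-potential density of $Y$.

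We use two known facts. First, joint continuity of the local times is
equivalent to continuity of $G$; see \cite{Bar88} and \cite[Chapter~9]{MR06}.
Second, Eisenbaum's isomorphism (\cite{Eis95}, \cite[Chapter~8]{MR06}) states
that, for $s\ne0$ and bounded measurable $\Phi$,
\begin{equation}\label{eq:eis}
\E\,\Phi\bigl(\ell+\tfrac12(G+s)^2\bigr)
=\E\Bigl[\Bigl(1+\frac{G_0}s\Bigr)\Phi\bigl(\tfrac12(G+s)^2\bigr)\Bigr].
\end{equation}

The measure $F$ is equidistributed. Since $\psi(\lambda)=O(\lambda^2)$, we have
$\int\lambda^2dF=\infty$, so $G$ is not continuously differentiable. By
Theorem~\ref{thm:main}, almost surely $\theta_{I'}(G,h)\sim\Theta(h)$ for all
intervals $I'$ with rational endpoints. Use this on $I$ and on small intervals
near a maximum point of $|G+s|$. We find that $\varphi=\frac12(G+s)^2$ almost
surely satisfies
\begin{equation}\label{eq:property}
\lim_{h\to0}\frac{\theta_I(\varphi,h)}{\Theta(h)}=\max_I\sqrt{2\varphi}.
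\end{equation}
By \eqref{eq:eis}, the function $\varphi=\ell+\frac12(G+s)^2$ also satisfies
\eqref{eq:property} almost surely.

Since $\theta_I(\cdot,h)$ is a seminorm, the upper and lower limits of
$\theta_I(\ell,h)/\Theta(h)$ differ from $\max_I\sqrt{2\ell}$ by at most
$2\max_I|G+s|$. For $s>0$, the event $\max_I|G|\le s$ has positive probability
and is independent of $\ell$. Hence these limits are almost surely within $4s$
of $\max_I\sqrt{2\ell}$. Let $s\to0$ and $I\uparrow\R$, recalling that $\ell$
has compact support. Fubini's theorem turns the statement at time $\mathbf e$
into one at almost every time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:signs}]
A linear combination $\xi$ of independent signs satisfies
$\E e^{x\xi}\le e^{x^2\Var\xi/2}$. This property and the independence of the
blocks are all that is needed for \eqref{eq:norms} and
Proposition~\ref{prop:upper}. Lemma~\ref{lem:as} also holds for $R$, with
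Talagrand's concentration inequality for convex Lipschitz functions
\cite[Section~4.2]{Led01} in place of Gaussian concentration. Let $X$ be the
series with standard Gaussian coefficients. By Theorem~\ref{thm:main} and
\eqref{eq:negligible}, it is enough to prove that
\begin{equation}\label{eq:lindeberg}
|\E\theta_I(R,h)-\E\theta_I(X,h)|=O\Bigl(h+\sum_js_j(h)\Bigr).
\end{equation}

We replace the signs by Gaussian variables one block at a time, conditionally
on the other blocks, using the smoothing argument of \cite{Cha05b}. Any fixed
set of frequencies contributes $O(h)$. The expected supremum norms of the tails
tend to zero. It therefore suffices to bound the effect of a block with large
index $j$ by $O(S_j(h))$.

Partition the pairs $(s,s+t)$, $|t|\le h$, into cells of size
$\lambda_{j+1}^{-2}$ in $s$ and $\min(h,\lambda_{j+1}^{-1})/\lambda_{j+1}$ in
$t$. There are $O(\lambda_{j+1}^4)$ cells. Within a cell, the coefficient of
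each variable of frequency $n\in B_j$ varies by at most
$Ca_n\min(1,nh)/\lambda_{j+1}$. The sum of these bounds over $n\in B_j$ is at
most $Cs_j$. Thus, up to an expected error $Cs_j$, the modulus is a maximum of
$O(\lambda_{j+1}^4)$ affine functions of the variables of block $j$.

The coefficients of these functions are bounded by $b_n:=2a_n\min(1,nh)$.
Monotonicity of $(a_n)$ gives $b_n^2\le CS_j^2/\lambda_j$, and hence
$\sum_{n\in B_j}b_n^3\le CS_j^3\lambda_j^{-1/2}$. If $S_j=0$, there is nothing
to prove. Otherwise, replace the maximum by the soft maximum
$\kappa^{-1}\log\sum\exp(\kappa\,\cdot)$ with $\kappa=\tau_j/S_j$. This costs
$O(S_j)$. The third derivative of the soft maximum in a variable of frequency
$n$ is at most $C\kappa^2b_n^3$. The first two moments of the two kinds of
variables agree, so exchanging them one by one costs at most
$C\tau_j^2\lambda_j^{-1/2}S_j=O(S_j)$. This proves \eqref{eq:lindeberg}.
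\end{proof}

\section{Evaluation of the variational problem}\label{app:eval}

Let $V$ be a measure and $H$ a nondecreasing function on a half-line. Suppose
that the integral of $u^2/2$ against $V$ up to each point is at most the value
of $H$ there. For every positive nondecreasing function $m$, the inequality
$u\le m/2+u^2/(2m)$ and integration by parts give
\begin{equation}\label{eq:dual}
\int u\,dV\le\frac12\int m\,dV+\int\frac{dH}m.
\end{equation}
Here $dH$ includes the initial value of $H$ as an atom.

\begin{lemma}\label{lem:eval}
Let $F$ have a density $f$, and put $L=\log(1/h)$.
\begin{enumerate}
\item If $f(\lambda)\sim\frac\beta2\lambda^{-1}(\log\lambda)^{-1-\beta}$ with
$\beta>1$, then $\Theta(h)\sim c_\beta L^{(1-\beta)/2}$.
\item If $f(\lambda)\sim\lambda^{-3}(\log\lambda)^{\gamma-1}$ with $\gamma>-1$,
then $\Theta(h)\sim k_\gamma hL^{(1+\gamma)/2}$.
\end{enumerate}
\end{lemma}

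\begin{proof}
Both expressions increase for small $h$, so it suffices to treat $\Lambda(h)$.
Changing the block masses from $V_j$ to $V_j'$ changes $\Lambda_\eps$ by at most
\begin{equation}\label{eq:stability}
2\sum_j\sqrt{\tau_j}\,\bigl|\sqrt{V_j}-\sqrt{V_j'}\bigr|.
\end{equation}
Replacing $f$ by the stated equivalent makes this sum $o(\D(h))+O(h)$. We may
therefore assume that $f$ equals that equivalent on $[e,\infty)$. Below we use
the variable $\tau=\log\lambda$.

(1) Replace $F_h$ by $2F$ restricted to $\lambda\ge1/h$, that is, by
$\beta\tau^{-1-\beta}d\tau$ on $[L,\infty)$. An integral of
$\cos(\lambda h)f(\lambda)$ over $[a,b]$ is at most $2f(a)/h$ in absolute
value. It follows that $|V_j-V_j'|=O(L^{-1-\beta})$ for $|j-J|\le1$. For the
other $j$, the difference is exponentially small in $\max(L,\tau_j)$. So
\eqref{eq:stability} is $O(L^{-\beta/2})$, which is negligible.

Let $\eps\to0$ in \eqref{eq:discrete} and substitute $\tau=Lx$. We see that
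$\Lambda(h)/L^{(1-\beta)/2}$ tends to the value of the problem with
\[
dV=\beta x^{-1-\beta}dx,\qquad H(x)=2x-1,\qquad x\ge1.
\]
Take $u(x)=2\beta^{-1/2}\max(x,x_\beta)^{(\beta+1)/2}$. The equation for
$x_\beta$ says that $\frac12\int_1^xu^2dV=H(x)$ at $x=x_\beta$. This equality
then persists for $x\ge x_\beta$. On $[1,x_\beta]$ the integral is concave and
is tangent to $H$ at $x_\beta$. So $u$ satisfies the constraints. For $m=u$
there is equality in \eqref{eq:dual}, and hence $u$ is optimal. Its value is
\[
\frac2{\sqrt\beta}\,x_\beta^{(1-\beta)/2}\bigl(x_\beta^\beta-1\bigr)
+\frac{4\sqrt\beta}{\beta-1}\,x_\beta^{(1-\beta)/2}=c_\beta.
\]

(2) Replace $F_h$ by $h^2\tau^{\gamma-1}d\tau$ on $[1,L]$. Now
$|V_j-V_j'|\le C\int_{B_j}\min(1,\lambda h)^4dF$, and \eqref{eq:stability} is
$O(hL^{\gamma/2})$. This is again negligible.

If $\gamma\le1$, the function $u=\sqrt2\,\tau^{(1-\gamma)/2}/h$ is
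nondecreasing and satisfies the constraints. By \eqref{eq:dual} with $m=u$, it
is optimal up to $O(h)$. Its value is
$h\int_1^L\sqrt{2\tau^{\gamma-1}}\,d\tau\sim k_\gamma hL^{(1+\gamma)/2}$.

If $\gamma\ge1$, take the constant $u$ for which the constraint at $\tau=L$ is
an equality. By convexity it satisfies the other constraints, and by the
Cauchy--Schwarz inequality it is optimal. Its value is
$h\sqrt{2L(L^\gamma-1)/\gamma}$.
\end{proof}

\section{Examples}\label{app:ex}

\begin{example}[The classical range]
Let $F$ have an eventually nonincreasing density that is regularly varying of
index $-1-2\alpha$, $0<\alpha<1$. For large $K$, all but a small fraction of
the mass $\sigma(t)^2$ of $F_t$ lies in $[1/(Kt),K/t]$. On this interval
$H_t\sim\log(1/t)$. Taking $u$ constant there and letting $K\to\infty$ gives
$\Lambda(t)\ge(1-o(1))\sigma(t)\sqrt{2\log(1/t)}$. The Cauchy--Schwarz
inequality on $[1,t^{-1-\eps}]$ gives the reverse bound, since the higher
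blocks are negligible. So $\Theta(h)\sim\sigma(h)\sqrt{2\log(1/h)}$, and
Theorem~A contains \eqref{eq:levy}.
\end{example}

\begin{example}[Local times near the Cauchy process]
Let $Y$ be a symmetric L\'evy process with
$\psi(\lambda)\sim\lambda(\log\lambda)^{1+\beta}$, $\beta>1$. The associated
Gaussian process is continuous by \eqref{eq:norms}, so the local times are
jointly continuous. By Corollary~\ref{cor:local} and Lemma~\ref{lem:eval}(1),
for almost every $t$, almost surely
\[
\theta_\R(\ell_t,h)\sim\frac{2c_\beta}{\sqrt{\pi\beta}}
\Bigl(\max_x\ell_t(x)\Bigr)^{1/2}\Bigl(\log\frac1h\Bigr)^{(1-\beta)/2}.
\]
\end{example}

\begin{example}[A lacunary spectrum]\label{ex:lacunary}
Let $F=\sum_n2^{-n}\delta_{2^n}$. As for Brownian motion, $\sigma(h)^2\asymp h$,
and \eqref{eq:ThetaD} shows that $\Theta(h)$ is at least of order
$\sqrt{h\log(1/h)}$. However, the amplitude at frequency $2^n$ is almost surely
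$O(2^{-n/2}\sqrt{\log n})$. Summing these amplitudes with the weights
$\min(2,2^nh)$ gives
\[
\theta_I(X,h)=O\bigl(\sqrt{h\log\log(1/h)}\bigr)=o(\Theta(h)).
\]
Thus the equidistribution hypothesis cannot simply be omitted from Theorem~A.
\end{example}

\end{document}
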